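# On the number of corners of the minimax-converse as a function of the rate

Claude

*Autonomous unpublished manuscript*

### Abstract

*The minimax-converse is a lower bound on the error probability of a channel code. It is attained at a saddle point that moves with the rate $R$, and as a function of a real $R$ it has finitely many corners. We ask how many corners there can be for a channel with $N$ inputs and an arbitrary finite output alphabet. The worst-case number is $N^{(1-o(1))N}$. At every corner, $e^R$ is a fraction with denominator at most $N^{N/2}$, whatever the transition probabilities are. Conversely, for large $N$, one channel has a corner at almost every fraction with denominator up to $N^{(1/2-o(1))N}$ in an interval of length at least $N/\log N$. We also show that, in the worst case, the optimal probability of one input alternates $N^{(1/2-o(1))N}$ times between $0$ and $e^{-R}$. Exponentially many corners already occur with $O(N)$ outputs and $O(N)$-bit entries. The lower bounds concern specially constructed channels, not powers of a fixed memoryless channel.*

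## I. Introduction

Let $W$ be a channel with finite alphabets $\mathcal X$ and $\mathcal Y$, and put $N=|\mathcal X|$. Polyanskiy, Poor and Verdú [1] showed that a code with $M=e^R$ codewords has average error probability at least

$$\epsilon(M)=\min_{Q_X}\max_{Q_Y}\ \beta_{1-1/M}\left(Q_X\times Q_Y,\ Q_XW\right).\tag{1}$$

Here $\beta_\alpha(P,Q)$ is the least acceptance probability under $Q$ of a test that accepts with probability at least $\alpha$ under $P$. Polyanskiy [2] proved a saddle-point property for the fixed-error form of this bound. Matthews [3] expressed the bound as a linear program for non-signaling codes, and Barman and Fawzi [4] related that program to maximum coverage.

Elkayam and Feder [5] wrote (1) as the saddle value of a convex-concave functional $\gamma$ and gave an algorithm for its saddle point at a given rate. Their later work [6] solves the same problem by a single linear program. The last remark of [5] suggests a different route: start at a high rate, where the uniform prior is optimal, and lower the rate while correcting the prior so that it stays optimal.

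That suggestion raises a question which does not appear to have been studied: **how many times does the saddle point change course as the rate varies?**

We let $M\ge1$ be real, as such a procedure does. The function $M\epsilon(M)$ is convex and piecewise affine, and between two of its corners the vector $MQ_X$ can be kept optimal by linear interpolation. Let $B(N)$ be the largest number of corners for a channel with $N$ inputs. A corner may reflect only a slight change in the prior, so we also count large changes. Let $\Sigma(N)$ be the largest number of *swings* of one coordinate $MQ_X(x)$ between $0$ and $1$. Our main result is that, for all large $N$,

$$\left(\frac{N}{\log^6N}\right)^{N}\le B(N)\le N^N,\qquad\left(\frac{N}{\log^6N}\right)^{N/2}\le\Sigma(N)\le N^{N/2}.\tag{2}$$

Exponentially long solution paths are known for general parametric linear programs [7], for support vector machines [8] and for the Lasso [9]. The construction closest to ours is that of Rörig, Witte and Ziegler [10]. They nest zigzags in a hyperplane arrangement to obtain zonotopes with large planar sections, and we borrow that idea. Their coefficients can be chosen freely, whereas a channel supplies only hyperplanes with coefficients $0$ and $1$.

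For $0/1$ systems, Alon and Vũ [11], building on Håstad [12], showed that an inverse matrix can have entries as large as $N^{(1/2+o(1))N}$. Large denominators have also been studied for fractional chromatic numbers [13]. Those results concern the size of one solution. For (2) we must place $N^{(1-o(1))N}$ different solutions on one optimal path. We do this by combining a folding map on Farey intervals with the parity checks of the orthogonal Latin square codes of [14].

The remaining sections are arranged in this way:

- Section II shows how a sum of absolute deviations can carry out a computation.
- Section III proves the upper bounds. It also gives a channel of polynomial description length on which tracking the optimal prior piece by piece takes a number of steps exponential in $N$.
- Section IV states the matching lower bounds and outlines the construction. Section V builds the channel, and Section VI counts its corners and swings.

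Two lemmas are proved in the appendices. Logarithms are natural unless a base is shown. For $p\in\mathbb R^{\mathcal X}$ we write $p(S)=\sum_{x\in S}p(x)$.

## II. Sums of absolute deviations

**Definition 1.** A *median program* has a real input $t$ and variables $\xi_1,\dots,\xi_n$. For each $i$ it has a list, of odd length and possibly with repetitions, of affine functions of $t,\xi_1,\dots,\xi_{i-1}$. The values $\xi_i(t)$ are computed in order, each as the median of its list.

Such a program can take a minimum of absolute values, since for $v\ge0$

$$\operatorname{median}(\ell_1,-\ell_1,\dots,\ell_J,-\ell_J,v)=\min(|\ell_1|,\dots,|\ell_J|,v).\tag{3}$$

**Definition 2.** Lists $\mathcal S_0,\dots,\mathcal S_n$ of nonempty subsets of $\mathcal X$ *encode* a median program if the following two conditions hold.

1. The space $\mathcal A=\{p\in\mathbb R^{\mathcal X}:p(S)=1\text{ for all }S\in\mathcal S_0\}$ has affine coordinates $(t,\xi_1,\dots,\xi_n)$, in which $p(\mathcal X)=M_0+Lt$ with $L>0$.
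2. There is $\eta>0$ such that, for each $i\ge1$, the sets $S\in\mathcal S_i$ correspond one to one to the entries $\ell$ of the $i$-th list, with $|p(S)-1|=\eta|\xi_i-\ell|$ on $\mathcal A$.

We denote by $p^*(t)$ the point of $\mathcal A$ with coordinates $(t,\xi_1(t),\dots,\xi_n(t))$.

**Lemma 1.** *Given an encoding, there are positive integer weights $\omega_S$ on its sets such that, for every $t$, the point $p^*(t)$ is the unique minimizer of*

$$G(p)=\sum_S\omega_S\,|p(S)-1|\tag{4}$$

*on the hyperplane $p(\mathcal X)=M_0+Lt$.*

See Appendix A for the proof.

## III. Analysis of the rate dependence

### A. General definitions

By [5, Theorem 2], the inner maximum in (1) equals $\max_{z\in[0,1]^{\mathcal Y}}\gamma(Q_X,z)$, where

$$\gamma(Q_X,z)=\sum_{x,y}Q_X(x)\min\left(W(y|x),z_y\right)-\frac1M\sum_yz_y.$$

By [5, Theorem 1], $\gamma$ has a saddle point. The minimizing priors in (1) are therefore exactly the input components of the saddle points. If $Q_X$ is such a prior, we call $p=MQ_X$ an *optimal vector* at $M$.

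**Lemma 2.** *For every channel there are weights $w_S\ge0$ on the nonempty subsets of $\mathcal X$, with $\sum_{S\ni x}w_S=1$ for each $x$, such that*

$$M\max_z\gamma(Q_X,z)=F(MQ_X),\qquad F(p)=\sum_Sw_S\,(p(S)-1)^+.\tag{5}$$

*Every such system of weights arises from a channel with one output for each set of positive weight.*

*Proof.* Put $S_{y,\tau}=\{x:W(y|x)>\tau\}$. Then

$$\gamma(Q_X,z)=\sum_y\int_0^{z_y}\left(Q_X(S_{y,\tau})-\frac1M\right)d\tau.$$

Each integrand is nonincreasing in $\tau$, so the best $z_y$ integrates exactly its positive part. Let $w_S$ be the sum over $y$ of the lengths of the sets $\{\tau\in[0,1]:S_{y,\tau}=S\}$. This gives (5), and $\sum_{S\ni x}w_S=\sum_yW(y|x)=1$. For the last statement take $W(S|x)=w_S\mathbb 1\{x\in S\}$. ∎

For $M\ge0$ define

$$f(M)=\min\{F(p):p\ge0,\ p(\mathcal X)=M\}.$$

Thus $f(M)=M\epsilon(M)$ for $M\ge1$. As the value of a linear program with $M$ on the right-hand side, $f$ is convex and has finitely many affine pieces.

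**Definition 3.** A *corner* is a point $M>1$ at which $\epsilon$, or equivalently $f$, is not differentiable. An input $x$ makes $k$ *swings* if there are $k+1$ increasing values of $M$ in $[1,N]$ at which the optimal vector is unique and $p(x)$ is alternately $0$ and $1$.

If $f$ is affine on an interval, then by convexity of $F$ the segment joining optimal vectors at its two ends consists of optimal vectors. This gives a test for corners:

(∗) If the optimal vector is unique near $M>1$, and is not an affine function on any neighborhood of $M$, then $M$ is a corner.

### B. Upper bounds

Let $D_N$ be the largest absolute value of the determinant of an $N\times N$ matrix with entries $0$ and $1$. It is nondecreasing in $N$. Hadamard's inequality gives the standard bounds $D_N\le N^{N/2}$ and $D_N\le2^{-N}(N+1)^{(N+1)/2}$.

**Theorem 1.** *For every channel with $N$ inputs and a finite output alphabet:*

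1. *Every corner is a rational number in $(1,N]$ with denominator at most $D_N$.*
2. *Optimal vectors can be chosen so that each coordinate is a $D_N$-Lipschitz function of $M$.*

*Consequently $B(N)\le ND_N^2$ and $\Sigma(N)\le ND_N$.*

*Proof.* We have $f=0$ on $[0,1]$. Also $F(p)\ge p(\mathcal X)-\sum_Sw_S$, with equality for the uniform vector when $M\ge N$. So the slope of $f$ rises from $0$ to $1$, and it changes only in $[1,N]$.

For $0\le\lambda<1$, let $P_\lambda$ be the set of minimizers of $F(p)-\lambda p(\mathcal X)$ over $p\ge0$. This is a nonempty polytope. It consists of the minimizers of $F$ at those masses $M$ that minimize $f(M)-\lambda M$.

Call a hyperplane $p(S)=1$ or $p(x)=0$ *active* at a point if it contains that point. Let $p$ lie in a face of $P_\lambda$, and take a direction parallel to all hyperplanes active at $p$. A short segment in that direction, centered at $p$, is feasible, and the objective is affine on it. The objective is smallest at the center, so it is constant, and the segment lies in the face. Hence, on a face of dimension $j$, the active normals have rank at least $N-j$.

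For part 1, choose $\lambda$ strictly between the two slopes at the corner $M$. All points of $P_\lambda$ then have mass $M$. A vertex of $P_\lambda$ solves a nonsingular system $Ap=b$ with $0/1$ entries. By Cramer's rule $M\det A$ is an integer. The number of possible values is at most $\sum_{j\le D_N}(N-1)j\le ND_N^2$.

For part 2, consider an edge of some $P_\lambda$ along which the mass varies. At a generic point of the edge, every active hyperplane contains the whole edge. So $N-1$ independent active normals, followed by the all-one row, form a nonsingular $0/1$ matrix $A$ with

$$A\,\frac{dp}{dM}=(0,\dots,0,1)^T.$$

Cramer's rule gives $|dp(x)/dM|\le D_N$.

Now let $\lambda$ run through the slopes of $f$ that are less than $1$, in increasing order. The face of largest mass in one polytope is the face of smallest mass in the next. From any vertex of a polytope, a path of edges with strictly increasing mass leads to the face of largest mass. Starting at $p=0$, we join such paths until the last change of slope.

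Beyond that point, put all additional mass on one input. Then $F$ grows at rate at most $1$ and $f$ at rate exactly $1$, so the vector stays optimal. This proves part 2. In particular, each swing occupies an interval of length at least $1/D_N$. ∎

For large $N$ this gives the upper bounds in (2). The possible corners do not depend on the channel. For example, with three inputs they are multiples of $1/2$.

### C. From absolute deviations to channels

**Lemma 3.** *Suppose a median program has an encoding with $M_0\ge2$ and $p^*(t)\in[0,1]^{\mathcal X}$ for all $t\in[0,1]$. Then there is a channel with input alphabet $\mathcal X$ for which $p^*(t)$ is the unique optimal vector at $M_0+Lt$, for every $t\in[0,1]$. It has one output for each set of the encoding and at most $2N$ further outputs.*

*Proof.* Take $G$ from Lemma 1, and put $d_x=\sum_{S\ni x}\omega_S$ and $d=\sum_xd_x$. Give weight $2\omega_S$ to each $S$, weight $d_x$ to $\mathcal X\setminus\{x\}$, and weight $d-d_x$ to $\{x\}$. Weights are added when sets coincide.

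Every input receives total weight $2d$. After division by $2d$, Lemma 2 supplies a channel. Since $2a^+=|a|+a$, a vector $p$ of mass $M$ satisfies

$$
\begin{aligned}
2dF(p)&=G(p)-\sum_S\omega_S+\sum_xd_x\left[p(x)+(M-1-p(x))^+\right]+\sum_x(d-d_x)(p(x)-1)^+\\
&\ge G(p)-\sum_S\omega_S+d(M-1).
\end{aligned}
$$

Equality holds if $M\ge2$ and $p\in[0,1]^{\mathcal X}$, and so it holds at $p^*(t)$. The claim follows from Lemma 1. ∎

### D. A small channel with exponentially many corners

**Theorem 2.** *For every $k\ge1$ there is a channel with $N=4k+5$ inputs, at most $4N$ outputs, and rational entries of $O(N)$ bits, with the following properties. Its optimal prior is unique for $M\in[2k+2,2k+3]$. One input makes $2^k$ swings in this interval, and every point $2k+2+j2^{-k}$ with $0<j<2^k$ is a corner.*

*Proof.* The inputs are $\star$ and $\mathsf a_i,\mathsf a_i',\mathsf b_i,\mathsf b_i'$ for $0\le i\le k$. Let $\mathcal S_0$ consist of $\{\star,\mathsf b_0\}$ and all the sets $\{\mathsf a_i,\mathsf b_i\}$, $\{\mathsf a_i',\mathsf b_i\}$, $\{\mathsf a_i,\mathsf b_i'\}$. The points of $\mathcal A$ are

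$$p(\mathsf a_i)=p(\mathsf a_i')=\xi_i,\qquad p(\mathsf b_i)=p(\mathsf b_i')=1-\xi_i,\qquad p(\star)=\xi_0=t,$$

and their mass is $2k+2+t$. For $i\ge1$ let

$$\mathcal S_i=\left(\{\mathsf b_i\},\ \{\mathsf b_i,\mathsf a_{i-1},\mathsf a_{i-1}'\},\ \{\mathsf b_i,\mathsf b_{i-1},\mathsf b_{i-1}'\}\right).$$

These sets encode $\xi_i=\operatorname{median}(0,\,2\xi_{i-1},\,2-2\xi_{i-1})$, which on $[0,1]$ is the tent map. Thus $\xi_k(t)$ is alternately $0$ and $1$ at the points $j2^{-k}$, and it is affine between them.

Apply Lemma 3 and (∗). The number of outputs is at most $6k+4+2N\le4N$. The size of the entries is checked at the end of Appendix A. ∎

**Remark 1.** Zero transition probabilities are not essential. Mixing a channel with weight $\delta\in(0,1)$ of the uniform output distribution replaces $F$ by $(1-\delta)F+\delta(p(\mathcal X)-1)^+$. The optimal priors and the corners are unchanged.

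**Remark 2.** There are at most $N$ integer corners, so our counts in terms of $N$ require real $M$. Appending a noiseless channel with $J$ symbols replaces $f(M)$ by $Jf(M/J)$. Hence $k$ noiseless bits move the corners listed in Theorem 2 to consecutive integers, at the cost of a larger input alphabet.

**Remark 3.** The obstruction concerns exact optimality. By (5), the bound for a fixed prior is nondecreasing in $M$. For $j=1,\dots,\lceil1/\delta\rceil$, take a prior that is optimal at the largest $M\le N$ with $\epsilon(M)\le j\delta$. At every $M\in[1,N]$, one of these priors is within $\delta$ of optimal.

## IV. A matching construction – High level description

**Theorem 3.** *For all sufficiently large $N$ there are an integer $L\ge N/\log N$ and two channels with $N$ inputs, each having a unique optimal prior at every $M\in[9,9+L]$, such that:*

1. *In the first channel, one input makes at least $(N/\log^6N)^{N/2}$ swings.*
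2. *In the second channel, some input has optimal probability zero on a finite subset $Z$ of $(9,9+L)$, and positive optimal probability elsewhere in that interval. Every point of $Z$ is a corner, and $|Z|\ge(N/\log^6N)^N$.*
3. *For every positive integer $b\le(N/\log^6N)^{N/2}$, the set $Z$ contains a proportion at least $1-1/N$ of the multiples of $1/b$ in $(9,9+L)$.*

Together with Theorem 1, this proves (2). The construction has two ingredients.

### A. Large coefficients with few extra inputs

Theorem 2 spends four inputs on each variable and obtains the coefficient $2$. We need to spend only $1+o(1)$ inputs on each variable and obtain all integer coefficients up to nearly $\sqrt N$.

**Definition 4.** Let $q$ be a prime power and let $1\le s\le q$ be an integer. A median program is *$(g,q,s)$-admissible* if:

1. Its variables are partitioned into $g$ *registers* of $q^2$ variables each.
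2. All values $\xi_i(t)$ lie in $[0,1]$ for $t\in[0,1]$.
3. The first list is $(t)$, and no other list involves $t$.
4. For $i\ge2$ and each $\ell$ in the $i$-th list, $\xi_i-\ell$ involves at most one variable from each register. Its coefficients and its constant term are integers in $[-s,s]$.

**Lemma 4.** *Let $\xi_o$ be a variable of a $(g,q,s)$-admissible program. Put $k=\lceil2\log_2N\rceil$, and suppose that*

$$L=N-g(q^2+sq+1)-24k-5\ge1.\tag{6}$$

*Then some channel with $N$ inputs has an input $x_0$ with the following property. For every $t\in[0,1]$, the optimal vector at $M=9+Lt$ is unique and satisfies $p(x_0)=\xi_o(t)$.*

The proof occupies Section V.

### B. Folding at Farey fractions

Composing sawtooth maps gives about as many corners as the final slope. By Theorem 1, this cannot go beyond about $N^{N/2}$. To square that number we fold at all the fractions of denominator at most $K$. There are on the order of $K^2$ of them, and a sawtooth chain of slope about $K$ is enough to locate them.

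Fix an even $m\ge2$ and an integer $r\ge1$, and put

$$K=\frac m2(1+m+\dots+m^r),\qquad\text{so that}\quad\tfrac12m^{r+1}\le K\le m^{r+1}.$$

A *round* starts from $0\le u\le v$ with $v>0$. It sets $y_0=u$ and computes

$$y_j=\min_{0\le c\le m/2}|my_{j-1}-2cv|,\qquad1\le j\le r,\tag{7}$$

with $c$ an integer. For each of the three nonzero classes $\kappa\in(\mathbb Z/2\mathbb Z)^2$ it then computes

$$\mu_\kappa=\min\left|\sum_{j=0}^rc_jy_j-cv\right|.\tag{8}$$

This minimum is over integers with $|c_j|\le m/2$, $|c|\le(r+1)m/2+1$ and $(c,c_0)\equiv\kappa\pmod2$. The outputs of the round are

$$u'=\min_\kappa\mu_\kappa,\qquad v'=\operatorname*{median}_\kappa\ \mu_\kappa.\tag{9}$$

**Lemma 5.** *Let $a_1/b_1\le u/v\le a_2/b_2$ be consecutive Farey fractions of order $K$ in $[0,1]$. Put $\delta_1=b_1u-a_1v$ and $\delta_2=a_2v-b_2u$. Then all $y_j$ and $\mu_\kappa$ lie in $[0,v]$, and*

$$u'=\min(\delta_1,\delta_2),\qquad v'=\max(\delta_1,\delta_2)>0,\qquad\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}a_2&a_1\\b_2&b_1\end{pmatrix}\begin{pmatrix}\delta_1\\\delta_2\end{pmatrix}.\tag{10}$$

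*The matrix has determinant $1$, and $b_1+b_2>K$.*

See Appendix B for the proof.

## V. Building the channel – Details

We prove Lemma 4 by constructing an encoding to which Lemma 3 applies.

### A. Notation

Put $h=2^{-k}\le N^{-2}$ and $\eta=h^2$. To *impose* $p(S)=1$ means to put $S$ in $\mathcal S_0$. An affine function of $p$ is *available* if, wherever the equations already imposed hold, it equals $p(S)-1$ for a fixed nonempty $S$. We may impose that an available function vanish, or we may use its set in one of the lists $\mathcal S_i$.

### B. Phase I: Dyadic constants

A *ladder* has $12k+2$ inputs: $\mathsf a_0$, $\mathsf b_0$, and three copies of each of $\mathsf a_j,\mathsf b_j$ for $1\le j\le2k$. An unqualified symbol refers to the first copy. We impose mass $1$ on the following sets:

- the set $\{\mathsf a_0,\mathsf b_0\}$;
- for each $j\ge1$, the set $\{\mathsf b_0,\mathsf a_1,\dots,\mathsf a_{j-1}\}$ together with any two copies of $\mathsf a_j$;
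- the same sets with $\mathsf a$ and $\mathsf b$ interchanged.

By induction on $j$, the solutions form a family with one parameter $\tau$. Every copy of $\mathsf a_j$ has mass $2^{-j}\tau$, and every copy of $\mathsf b_j$ has mass $2^{-j}(1-\tau)$. The total mass is $4-3\eta$ for every $\tau$.

Take one ladder and call its parameter $t$. The pairs $\{\mathsf a_j,\mathsf b_j\}$, $0\le j\le2k$, have masses $2^{-j}$. So every multiple of $\eta$ in $[0,1]$ is the mass of a union of these pairs. If $E$ is a nonempty set of inputs disjoint from the pairs, we can adjoin to it a union of mass $1-\alpha$. Hence

$$p(E)-\alpha\ \text{ is available for every }\alpha\in\eta\mathbb Z\cap[0,1].\tag{11}$$

### C. Phase II: The registers

Identify the variables of a register with the points of the plane $\mathbb F_q^2$, and choose $s$ parallel classes of lines. The register receives one input for each point, one for each of the $sq$ chosen lines, and one balancing input. We call these inputs *cells*. Over all registers there are $n_c=g(q^2+sq+1)$ cells.

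Write the mass of a cell $e$ as $p(e)=h+\eta\zeta(e)$. On the cell of a point, $\zeta$ is the corresponding coordinate $\xi_i$.

Let $E$ be a nonempty set of cells and $c$ an integer with $|c|\le s$. Then $|E|h-\eta c\in[0,1]$, so by (11)

$$\eta\,(\zeta(E)+c)\ \text{ is available}.\tag{12}$$

Using (12), impose two kinds of equations:

- $\zeta$ sums to zero over the cell of any chosen line together with the cells of its $q$ points;
- $\zeta$ sums to zero over all the cells of any register.

These equations leave the point values free and determine the other cells. The total mass of the cells is $n_ch$.

We claim that *for every variable $\xi$ and every integer $|c|\le s$, there is a set $E$ of cells in its register with $\zeta(E)=c\xi$.*

Take a chosen line through the point of $\xi$. The cell of this line and the cells of its other $q-1$ points have $\zeta$-sum $-\xi$. Two lines through the point meet nowhere else, so we obtain $s$ disjoint sets of this kind. Their unions give all $c\le0$. Complements within the register give all $c>0$.

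### D. Phase III: The output and the total mass

Take a second ladder, with inputs $\tilde{\mathsf a}_j,\tilde{\mathsf b}_j$ and parameter $\tau$. If $e_o$ is the cell of $\xi_o$, then

$$p(e_o)+p(\tilde{\mathsf b}_{2k})-(h+\eta)=\eta(\xi_o-\tau).$$

This function is available by (11), and we impose that it vanish. The input $x_0=\tilde{\mathsf a}_0$ now has mass $\xi_o$.

Add one input and use (11) to fix its mass at $1+6\eta-n_ch$, which lies in $[0,1]$. The total mass so far is $9$. Finally, add $L$ inputs $x$ and impose $p(x)+p(\mathsf b_0)=1$ for each of them, so that $p(x)=t$.

By (6) there are exactly $N$ inputs. The space $\mathcal A$ has free coordinates $(t,\xi_1,\dots,\xi_n)$, and $p(\mathcal X)=9+Lt$ on it.

### E. Phase IV: The lists

Apply (11) to the cell of $\xi_1$ together with the second copy of $\mathsf b_{2k}$, taking $\alpha=h+\eta$. This shows that $\eta(\xi_1-t)$ is available.

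For $i\ge2$, each difference $\xi_i-\ell$ involves at most one variable from each register. The sets that Phase II gives for its terms are therefore disjoint. Their union is nonempty, because $\xi_i$ has coefficient $1$. By (12), $\eta(\xi_i-\ell)$ is available. We have thus encoded the program.

It remains to check that $p^*(t)\in[0,1]^{\mathcal X}$ for $t\in[0,1]$. Only the cells need attention. A point has $\zeta\in[0,1]$ and a line has $\zeta\in[-q,0]$. The value of a balancing cell is $s-1$ times the sum of the point values in its register. Hence $|\zeta|\le q^3\le N^2\le1/h$, and every cell has mass in $[0,2h]$. Lemma 3 now proves Lemma 4. ∎

## VI. Counting the corners and the swings

We now prove Theorem 3.

### A. Choice of parameters

Let $q$ be a power of $2$ with $N/(4\log N)<q^2\le N/\log N$. Put

$$\rho=\frac N{q^2},\qquad g=\lfloor\rho\rfloor-7,\qquad r=g-5,\qquad m=2\left\lfloor\frac q{2\rho^2}\right\rfloor,\qquad s=gm,\qquad T=q^2-1.$$

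Then $\log N\le\rho<4\log N$ and $s\le q/\rho$. The number of cells is at most $(\rho-7)q^2+q^2+\rho$. For large $N$, (6) therefore gives

$$L\ge6q^2-O(\log N)\ge N/\log N.$$

Also $9+L\le N$.

We have $m^2=\Theta(N/\log^5N)$ and $N\ge(r+1)T\ge N-O(N/\log N)$. Hence

$$T\log K=(r+1)T\log m+O(T)=\frac N2\left(\log N-5\log\log N\right)+O(N).\tag{13}$$

### B. Proof of part 1

Use $n=gq^2$ variables, assigned to the registers cyclically, with

$$\xi_1=t,\qquad\xi_i=\min_{0\le c\le m/2}|m\xi_{i-1}-2c|.$$

By (3) with $v=1$, this is an admissible program. Each step applies a map with $m$ monotone branches, each onto $[0,1]$. Thus $\xi_n$ passes between $0$ and $1$ exactly $m^{n-1}$ times.

Since $n-1\ge(r+1)T$, (13) shows that $m^{n-1}\ge(N/\log^6N)^{N/2}$ for large $N$. Apply Lemma 4 with $\xi_o=\xi_n$. ∎

### C. Proof of part 2

Start from $u_0=t$ and $v_0=1$, and obtain $(u_{i+1},v_{i+1})$ from $(u_i,v_i)$ by one round. For each $i=0,\dots,T$ the program has $r+5=g$ variables: $u_i$, $v_i$, and the quantities (7) and (8) computed from them. Variables that play the same role for different $i$ share a register.

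By (3) and Lemma 5, formulas (7) and (8) are medians. The minimum in (9) is the median of the three $\mu_\kappa$ and two zeros. All values lie in $[0,1]$, all coefficients have absolute value at most $s$, and no difference $\xi_i-\ell$ involves a register twice. So the program is admissible, and we apply Lemma 4 with $\xi_o=u_T$.

By (10), $u'/v'$ is a continuous function $\phi$ of $u/v$. On each Farey interval, $\phi$ increases strictly from $0$ to $1$ and then decreases strictly to $0$. If $\Phi$ is the number of Farey intervals, the $T$-th iterate of $\phi$ has $(2\Phi)^T$ monotone branches onto $[0,1]$. It vanishes at both endpoints. Consequently $u_T(t)$ has exactly $\frac12(2\Phi)^T-1$ zeros in $(0,1)$, and it is positive elsewhere in that interval. By (∗), each zero gives a corner.

The number of coprime pairs in $\{1,\dots,K\}^2$ is $2\Phi-1$. It is at least $K^2/2$, because the sum of the inverse squares of the primes is less than $1/2$. By (13), for large $N$,

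$$|Z|\ge\tfrac12\left(K^2/2\right)^T-1\ge\left(N/\log^6N\right)^N.\qquad∎$$

### D. Proof of part 3

Multiplying the matrices in (10), with columns exchanged where needed, gives for each $i$

$$\begin{pmatrix}t\\1\end{pmatrix}=\begin{pmatrix}a''&a'\\b''&b'\end{pmatrix}\begin{pmatrix}u_i\\v_i\end{pmatrix}.$$

This matrix has nonnegative integer entries, determinant $\pm1$, and $b'\ge1$. In particular,

$$u_i=|b't-a'|,\qquad v_i\le1/b'.\tag{14}$$

Put $A=N^3$. Let $t=c/d$, where $0<c<d\le(K/A)^T$ are integers, not necessarily coprime. Call $c$ *exceptional* if

$$0<|b't-a'|<\frac1{Ab'}$$

for some integers $a'$ and $b'\ge1$.

We first show that $u_T(t)=0$ when $c$ is not exceptional. Suppose otherwise. Then every $u_i$ is nonzero, since $\phi(0)=0$. By (14), $u_i\ge1/(Ab')\ge v_i/A$. By (10),

$$v_{i-1}\ge(b_1+b_2)u_i>Kv_i/A\qquad(1\le i\le T).$$

Since $u_T$ is a positive multiple of $1/d$, we obtain $1/d\le u_T\le v_T<(A/K)^T$. This contradicts the bound on $d$.

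Next we count the exceptional values. If $b'$ witnesses that $c$ is exceptional, then $b'c$ is congruent modulo $d$ to a nonzero integer of absolute value less than $d/(Ab')$. This forces $b'\le d$.

Fix $b'$ and put $e=\gcd(b',d)$. The nonzero integer must be divisible by $e$, which leaves at most $2d/(Ab'e)$ possibilities. Each arises from at most $e$ values of $c$. Summing over $b'$, at most $2d(1+\log d)/A$ values are exceptional. As $\log d\le N\log N$, these form a proportion at most $1/N$ of the $d-1$ values of $c$, for large $N$.

Finally, under $M=9+Lt$, the multiples of $1/b$ in $(9,9+L)$ correspond to the points $t=c/d$ with $d=Lb$ and $0<c<d$. We have $T\log A\le3N$. So (13) gives $Lb\le(K/A)^T$ whenever $b\le(N/\log^6N)^{N/2}$ and $N$ is large. ∎

## VII. Summary

For channels with $N$ inputs and a real rate parameter, the minimax-converse has $N^{(1-o(1))N}$ corners in the worst case. The corresponding number of full swings of the optimal prior is $N^{(1/2-o(1))N}$. The corners always belong to a fixed finite set of fractions, and a single channel can nearly match the size of that set on the logarithmic scale. Following the optimal prior piece by piece takes exponentially many steps even for channels with $O(N)$ outputs.

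One case relevant to the proposal in [5] is not settled here. We do not know whether, for a fixed discrete memoryless channel, the number of corners is polynomial in the blocklength.

## Appendix A. Proof of Lemma 1

Put $G_i(p)=\sum_{S\in\mathcal S_i}|p(S)-1|$. Choose a positive integer $\Lambda$ such that, for every $i\ge1$,

$$\sum_{\ell\text{ in list }i}|\ell(t,\xi)-\ell(t,\xi')|\le\Lambda\sum_{j<i}|\xi_j-\xi_j'|.$$

Define

$$H=\sum_{i=1}^n(\Lambda+2)^{n-i}G_i,\qquad\Gamma=\sum_{i=1}^n(\Lambda+2)^{n-i}|\mathcal S_i|.$$

The function $H$ is $\Gamma$-Lipschitz in the $\ell_1$ norm.

### A. Points of $\mathcal A$

If $\mu$ is the median of an odd list of numbers $\ell_j$, then

$$\sum_j|\xi-\ell_j|\ge\sum_j|\mu-\ell_j|+|\xi-\mu|,$$

because the left side has slope at most $-1$ below $\mu$ and at least $1$ above it.

Let $p\in\mathcal A$ have coordinates $(t,\xi)$, and put $p^*=p^*(t)$ and $\Delta_i=|\xi_i-\xi_i(t)|$. In $G_i(p)$, replace the earlier variables by their program values and then apply the inequality above. This gives

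$$G_i(p)-G_i(p^*)\ge\eta\Big(\Delta_i-\Lambda\sum_{j<i}\Delta_j\Big).$$

Summing with the geometric weights,

$$H(p)-H(p^*)\ge\eta\left(1-\frac{\Lambda}{\Lambda+1}\right)\sum_j(\Lambda+2)^{n-j}\Delta_j.$$

This is positive unless $p=p^*$.

### B. Points outside $\mathcal A$

We use an exact penalty. The distance from a point $p$ to the nonempty affine space $\mathcal A$ is at most a constant times the residual $G_0(p)$. After moving to $\mathcal A$, we can restore the original mass by changing $t$. So there is an integer $C$ such that every $p$ has a companion $\tilde p\in\mathcal A$ of the same mass with

$$\|p-\tilde p\|_1\le C\,G_0(p).$$

Set $G=(C\Gamma+1)G_0+H$. If $p\notin\mathcal A$ has mass $M_0+Lt$, then

$$G(p)\ge G_0(p)+H(\tilde p)>H(p^*)=G(p^*).$$

On $\mathcal A$ we have $G=H$, so the lemma follows. ∎

### C. The weights in Theorem 2

In that encoding we may take $\Lambda=4$. The point of $\mathcal A$ that agrees with $p$ on all the $\mathsf b_i$ is within $\ell_1$ distance $2G_0(p)$ of $p$. Restoring the mass changes five coordinates by at most $2G_0(p)$ each, so $C=12$ suffices. All the weights are therefore integers of size $O(6^k)$. The entries of the channel in Lemma 3 are then fractions of $O(k)$ bits.

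## Appendix B. Proof of Lemma 5

Consecutive Farey fractions of order $K$ satisfy $a_2b_1-a_1b_2=1$ and $b_1+b_2>K$ [15, Theorems 28 and 30]. The first fact gives the matrix identity in (10). Its second row, together with $\delta_1,\delta_2\ge0$, gives $0<\delta_1+\delta_2\le v$.

### A. Minima over parity classes

For a nonzero class $\kappa$ define

$$\nu_\kappa=\min\{|bu-av|:\ a,b\in\mathbb Z,\ |b|\le K,\ (a,b)\equiv\kappa\pmod2\}.$$

Write $(a,b)=i(a_1,b_1)+j(a_2,b_2)$ with integers $i,j$. The condition $|b|\le K$ forces $ij\le0$, and so

$$|bu-av|=|i\delta_1-j\delta_2|=|i|\delta_1+|j|\delta_2.$$

The three nonzero parity classes of $(a,b)$ correspond to those of $(i,j)$. The pairs $(i,j)=(1,0)$, $(0,1)$ and $(1,-1)$ all satisfy $|b|\le K$. Hence the three numbers $\nu_\kappa$ are $\delta_1$, $\delta_2$ and $\delta_1+\delta_2$, in some order. Each is at most $v$. It remains to show that $\mu_\kappa=\nu_\kappa$.

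### B. The sawtooth variables as digits

By induction, (7) is the distance from $my_{j-1}\in[0,mv]$ to $2v\mathbb Z$. So $y_j\in[0,v]$, and

$$y_j=\sigma_jm^ju-2n_jv$$

for some signs $\sigma_j$ and integers $n_j$, with $\sigma_0=1$ and $n_0=0$. Each linear expression in (8) therefore equals $bu-av$, where

$$b=\sum_j\sigma_jc_jm^j,\qquad a=c+2\sum_jc_jn_j.$$

Here $|b|\le K$. Since $m$ is even, $(a,b)\equiv(c,c_0)\pmod2$. This proves $\mu_\kappa\ge\nu_\kappa$.

Conversely, let $(a,b)$ attain $\nu_\kappa$. Every integer in $[-K,K]$ can be written as $\sum_{j=0}^re_jm^j$ with integers $|e_j|\le m/2$. This follows by induction on $r$, since the intervals of radius $m/2$ around consecutive multiples of $m$ leave no gaps.

Write $b$ in this way, and put $c_j=\sigma_je_j$ and $c=a-2\sum_jc_jn_j$. Then $\sum_jc_jy_j-cv=bu-av$, and the parity condition holds. Moreover,

$$|c|\,v\le\nu_\kappa+\sum_j|c_j|\,y_j\le\left(1+\frac{(r+1)m}2\right)v.$$

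So these coefficients are allowed in (8), and $\mu_\kappa\le\nu_\kappa$. ∎
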